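# A Gap Theorem for Neural Scaling Laws on Zipf-Distributed Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Several solvable models, linear self-attention among them, learn tasks of frequency $p_s\propto s^{-\alpha}$, $\alpha>1$, with loss of order $t^{-(\alpha-1)/\alpha}$ at training time $t$. We study how general this law is for gradient flow on the square loss with infinitely many tasks. The network may be any smooth model with finitely many shared weights and a block of private weights for each task. We assume that the weights stay bounded, that the private weights have a positive definite Gram matrix, and that any zeros of the loss on unseen tasks are nondegenerate (Morse–Bott).

We prove that only two things can happen. Either the loss is of order $t^{-(\alpha-1)/\alpha}$ at all times, or it equals $(C+o(1))\,t^{-(\alpha+1)/\alpha}$ with $C\ge0$. The second case occurs exactly when the network learns to solve unseen tasks. Every sufficiently small perturbation away from a regular solution of this kind gives $C>0$. For linear attention, and for softmax attention with sign-balanced prompts, we verify the assumptions on multitask sparse feature regression over an explicit range of initializations. There, sharing the readout between tasks raises the exponent by exactly $2/\alpha$.

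## 1 Introduction

The loss of a large language model falls as a power of its training time over many orders of magnitude (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation is that the data consist of many tasks with Zipf frequencies $p_s\propto s^{-\alpha}$. A task is learned once $p_st$ is large, and the remaining tasks have total probability of order $t^{-(\alpha-1)/\alpha}$ (Hutter, 2021; Michaud et al., 2023; Nam et al., 2024).

Lyu, Wang and Zhu (2025) brought self-attention into this picture. They introduced the multitask sparse feature regression (MSFR) problem and solved the training dynamics of linear attention on it for long contexts. At fixed context length and task strength they found the same exponent, and concluded that the architecture has little effect on it.

In their model each task is learned by its own weights, so progress on one task does nothing for another. A transformer also has weights that all tasks share, and these can implement an in-context algorithm that works on tasks never seen. *Does the classical exponent survive when tasks interact through a nonlinear network? If the network learns an in-context algorithm, what replaces it?*

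With shared weights the dynamics is an infinite coupled nonlinear system, and a closed form cannot be expected. We determine its long-time behavior without solving it. Appendix A discusses further related work.

**Our Contributions.**

1. We prove *a gap theorem* (Theorem 3.1). Along a regular trajectory of any smooth network (Assumption 3.1), the loss is either of order $t^{-(\alpha-1)/\alpha}$ or equal to $(C+o(1))t^{-(\alpha+1)/\alpha}$ with $C\ge0$. We assume no linearization and no convergence of the weights.
2. We show that *the exponent $(\alpha+1)/\alpha$ is attained* near every regular in-context solution, whatever the architecture (Theorem 3.2). The loss on unseen tasks then decays as $t^{-2/\alpha}$. With infinitely many shared directions, every exponent inside the gap occurs (Proposition 3.4).
3. We prove that *the architecture of attention changes the exponent* on MSFR at fixed context length (Theorem 4.1). For an explicit range of initializations, a task-specific readout gives $(\alpha-1)/\alpha$ and a shared readout gives $(\alpha+1)/\alpha$. This holds for linear attention and, with sign-balanced prompts, for softmax attention.

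## 2 Setup of Framework

**Notations.** We write $|\cdot|$ for the Euclidean norm and a dot for the time derivative. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout, $\alpha>1$ and $\kappa=1/\alpha$.

### 2.1 Zipf-distributed tasks

Task $s=1,2,\dots$ has probability $p_s=Zs^{-\alpha}$ and an attribute $\xi_s$ in a compact subset $\Xi$ of a Euclidean space. The attribute may contain the strength of the task and its initial embedding.

We assume that the empirical measure of $\xi_1,\dots,\xi_S$ converges weakly, as $S\to\infty$, to a law with support $\Xi$. This holds almost surely for independent draws from that law. We write $\mathbb E$ for expectation under it.

### 2.2 Networks with shared and private weights

A network has a vector $\theta$ of shared weights, called the *trunk*. Each task also has private weights, such as an embedding, and $w_s$ denotes their displacement from initialization. A smooth map $F$ gives the vector of errors on the prompts of task $s$:
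$$r_s=F(\theta,w_s,\xi_s).$$
The vectors $\theta$, $w_s$ and $r_s$ have fixed finite dimensions. Otherwise $F$ is arbitrary. The population loss and the loss on an unseen task are
$$L=\frac12\sum_sp_s|r_s|^2,\qquad R(\theta)=\frac12\,\mathbb E|F(\theta,0,\xi)|^2. \tag{1}$$

### 2.3 In-context solutions and learning dynamics

We call a point of $\mathcal Z=\{R=0\}$ an *in-context solution*. It solves a new task without any update of that task's weights.

All weights follow gradient flow, with the clock started at $t=1$:
$$\dot\theta=-\sum_sp_s\,\partial_\theta F(\theta,w_s,\xi_s)^Tr_s,\qquad \dot w_s=-p_s\,\partial_wF(\theta,w_s,\xi_s)^Tr_s,\qquad w_s(1)=0. \tag{2}$$
This equation is locally Lipschitz for $(w_s)\in\ell^2$. Its dissipation is
$$D:=-\dot L=|\dot\theta|^2+\sum_s|\dot w_s|^2.$$
Since $\int D\le L(1)$, the solution exists for all time.

## 3 A Gap Between Two Scaling Laws

### 3.1 Regular trajectories

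Let $\mathcal K$ be a compact set of triples $(\theta,w,\xi)$, and let $\Theta$ be its projection to the trunk. We call $\mathcal K$ *regular* if it contains $\Theta\times\{0\}\times\Xi$ and the following hold.

- **(a)** The Gram matrix $A=\partial_wF\,\partial_wF^T$ is positive definite on $\mathcal K$.
- **(b)** Near each point of $\mathcal Z\cap\Theta$, the set $\mathcal Z$ is a smooth submanifold with tangent space $\ker\nabla^2R$.

**Assumption 3.1.** All triples $(\theta(t),w_s(t),\xi_s)$ lie in one regular set.

Condition (a) says that a task can correct its errors through its own weights. Condition (b) is the Morse–Bott condition. It permits symmetries and redundant weights, and it is vacuous when there is no in-context solution.

Boundedness and (a) are automatic for normalized networks with a private output bias. Suppose that $F=G+u$, where $u$ is private and $G$ depends on every other block of weights only through its direction. Gradient flow preserves the norms of those blocks, so $G$ and $u$ stay bounded, and $A\succeq I$. A cutoff away from the trajectory makes $F$ globally smooth.

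### 3.2 The two laws

**Procedure sketch.** By time $t$, about $t^\kappa$ tasks have been fitted. Suppose that the trunk is at a small distance $x$ from $\mathcal Z$. Each fitted task then holds a private correction of size $x$. Gradient flow nearly conserves a weighted sum of these corrections, so $t^\kappa x$ tends to a constant. The unfitted tasks have mass $t^{\kappa-1}$ and squared error $t^{-2\kappa}$, which gives loss $t^{-1-\kappa}$.

The proof has two parts. Appendix C shows that if the loss ever falls far enough below $t^{\kappa-1}$, the trajectory has finite length and ends on $\mathcal Z$. Appendix D rescales such a trajectory and shows that the limit solves an Abel integral equation.

Given $\theta_\infty\in\mathcal Z$, let $J=\partial_\theta F$, $U=\partial_wF$ and $A=UU^T$, all evaluated at $(\theta_\infty,0,\xi)$. Put
$$M=\mathbb E\big[J^TA^{\kappa-1}J\big],\qquad g(z)=1-z\int_0^1e^{-z(1-v)}v^{-\kappa}dv,\qquad K_\alpha=\frac{\kappa Z^\kappa}2\int_0^\infty g(z)^2z^{-\kappa}dz. \tag{3}$$
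Since $g(0)=1$ and $g(z)=O(1/z)$, we have $0<K_\alpha<\infty$. The matrix $M$ has the same kernel as $\nabla^2R(\theta_\infty)=\mathbb E[J^TJ]$. Under (b), both are positive definite on the normal space of $\mathcal Z$.

**Theorem 3.1** (Gap theorem). *Under Assumption 3.1, exactly one of the following holds.*

**(I)** *$L(t)\asymp t^{-(\alpha-1)/\alpha}$ for all $t\ge1$, and $R(\theta(t))$ does not tend to zero.*

**(II)** *The trajectory has finite length and $\theta(t)\to\theta_\infty\in\mathcal Z$. There is a vector $q$, normal to $\mathcal Z$ at $\theta_\infty$, such that*
$$t^{(\alpha+1)/\alpha}L(t)\to K_\alpha\,q^TMq,\qquad t^{2/\alpha}R(\theta(t))\to\tfrac12\,\mathbb E|Jq|^2. \tag{4}$$

**Remark.** The theorem excludes every exponent strictly between $(\alpha-1)/\alpha$ and $(\alpha+1)/\alpha$. It also excludes a logarithmic improvement of the classical law. It allows $q=0$, which happens for example when training starts on $\mathcal Z$.

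### 3.3 Which law occurs

**Theorem 3.2** (The faster law is sharp). *Let $\theta_*\in\mathcal Z$. Suppose that (b) holds at $\theta_*$ and that $A(\theta_*,0,\xi)$ is positive definite for all $\xi\in\Xi$. If $\theta(1)\notin\mathcal Z$ is close enough to $\theta_*$, then Assumption 3.1 holds and the trajectory is in case (II) with $q\ne0$. Both limits in (4) are then positive.*

In case (I) we can identify the constant and constrain the limit, provided the trunk converges. Let $\bar w_\xi(z)$ be the gradient flow of $\frac12|F(\theta_\infty,\cdot,\xi)|^2$ with $\bar w_\xi(0)=0$.

**Proposition 3.3.** *In case (I), suppose that $\theta(t)\to\theta_\infty$. With $F$ and $\partial_\theta F$ evaluated at $(\theta_\infty,\bar w_\xi(z),\xi)$,*
$$t^{1-\kappa}L(t)\to\frac{\kappa Z^\kappa}2\int_0^\infty z^{-\kappa}\,\mathbb E|F|^2dz,\qquad \int_0^\infty z^{-\kappa}\,\mathbb E\big[\partial_\theta F^TF\big]dz=0. \tag{5}$$

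For additive memory, $F=G(\theta,\xi)+w$, the residual in (5) is $e^{-z}G$, and the second equation becomes $\nabla R(\theta_\infty)=0$. If every critical point of $R$ is a zero, a regular trajectory with a convergent trunk is therefore in case (II), even though each task could be memorized.

The gap depends on the trunk being finite dimensional.

**Proposition 3.4** (Filling the gap). *Consider the linear model $r_{s,k}=\sqrt{\lambda_k}\,\theta_k+w_{s,k}-y_k$, $k\ge1$, with $0<\lambda_k\le1$ and $\sum y_k^2<\infty$, trained from zero. For $t\ge2$,*
$$L(t)\asymp t^{\kappa-1}\sum_k\frac{y_k^2}{(1+\lambda_kt^\kappa)^2}.$$
*In particular, if $\lambda_k=k^{-\tau}$ and $y_k^2=k^{-1-\tau\beta}$ with $\tau>1$ and $0<\beta<2$, then $L(t)\asymp t^{-(\alpha-1+\beta)/\alpha}$.*

## 4 Neural Scaling Laws for Self-Attention

### 4.1 Shared and task-specific readouts

We take the MSFR problem of Lyu et al. (2025) with a fixed context length $\psi$. The attribute of task $s$ is its strength $\Lambda_s$, and we assume $\lambda:=\min_{\Lambda\in\Xi}|\Lambda|>0$. Constant strengths are allowed.

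A prompt has demonstrations $z_i=\sigma_i(\boldsymbol e_s,\Lambda_s)$ for $i\le\psi$ and a query $\hat z=(\hat\sigma\boldsymbol e_s,0)$. Here $\boldsymbol e_s$ is a standard basis vector and $\sigma_i,\hat\sigma$ are signs. The target is $\hat\sigma\Lambda_s$. We mask the query so that it attends only to the demonstrations, and predict
$$f=\sum_i\mathrm{att}_i\;\boldsymbol v^Tz_i.$$
For linear attention, $\mathrm{att}_i=z_i^TW\hat z$. For softmax attention, $\mathrm{att}$ is the softmax of these scores, and we assume that exactly half of the $\sigma_i$ are positive.

Let $y$ index the label coordinate. Up to the sign $\hat\sigma$, the error is
$$r_s=(v_s+\Lambda_sv_y)\,h(a_s)-\Lambda_s,\qquad a_s=W_{ss}+\Lambda_sW_{ys}, \tag{6}$$
where $h(a)=\psi a$ for linear attention and $h(a)=\tanh a$ for softmax attention.

Every entry of $W$ and $\boldsymbol v$ is trained. Initially $W_{ss}=\omega>0$ for all $s$, $v_y=v_0$, and all other entries vanish. With a *shared readout* there is one vector $\boldsymbol v$. With a *task-specific readout*, as in Lyu et al., task $s$ uses its own row of the value matrix and hence its own copy of $v_y$.

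**Theorem 4.1.** *For either kind of attention, suppose that*
$$0<|v_0h(\omega)-1|<\frac{\lambda}{\sqrt{1+\lambda^2}}.$$
*Then $L$ and $R$ are asymptotic to positive multiples of the entries of Table 1.*

Table 1: Time scaling laws of self-attention on MSFR.

| Readout | Loss $L$ | Loss on unseen tasks $R$ |
|---|---|---|
| Task-specific | $t^{-(\alpha-1)/\alpha}$ | $1$ |
| Shared | $t^{-(\alpha+1)/\alpha}$ | $t^{-2/\alpha}$ |

The theorem makes no assumption on the trajectory. For softmax attention it covers, for example, $\omega=v_0=1$ whenever $\lambda\ge1/4$.

**One shared weight changes the exponent.** The two models start as the same function, see the same data and use the same optimizer. At $\alpha=1.8$ their exponents are about $0.44$ and $1.56$.

**Attention learns in context although it could memorize.** Each strength is fixed and could be stored in $v_s$. With a shared readout, $v_y$ still converges to $1/h(\omega)$, which solves an unseen task of any strength.

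### 4.2 Trained embeddings, keys and queries

Now replace $\boldsymbol e_s$ by a trained embedding $\xi_s+w_s$, where the $\xi_s$ are independent and uniform on a unit sphere. Let square key and query matrices act on the embedding, and let a value weight $v$ read the label. For balanced prompts and a common strength $\Lambda\ne0$, softmax attention has
$$F=\Lambda\Big(v\tanh\big((\xi+w)^TW_K^TW_Q(\xi+w)\big)-1\Big).$$

**Corollary 4.2.** *Almost surely, the conclusion of Theorem 3.2 holds at every trunk with $W_K^TW_Q=\omega I$ and $v=\coth\omega$, where $\omega>0$.*

## 5 Conclusion

Along regular trajectories, the classical exponent $(\alpha-1)/\alpha$ holds for every smooth network that does not learn to solve unseen tasks. A network that does learn them gains at least $2/\alpha$ in the exponent, and exactly $2/\alpha$ in the settings of Theorems 3.2 and 4.1. Within this framework, an intermediate exponent requires unbounded weights or a failure of (a) or (b).

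The results are asymptotic, and they concern population gradient flow on the square loss with infinitely many tasks. They do not cover stochastic or adaptive optimizers, cross-entropy, or the scaling with data and model size.

## Appendix

Appendix A discusses related work. Appendix B contains basic estimates, and Appendices C and D prove Theorem 3.1. Appendix E proves the other results of Section 3, and Appendix F treats attention.

## A Additional Related Works

**Scaling laws.** Zou et al. (2026) derive a general Zipf exponent from an ansatz for the learning curve of each pattern. Case (I) is instead derived from the coupled dynamics. Other exponents arise from growing kernels (Bordelon et al., 2025a), diverging logits (Liu et al., 2026), and power-law spectra in deep linear attention (Bordelon et al., 2025b). These mechanisms use unbounded weights or infinitely many shared directions, so they are consistent with Theorem 3.1.

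**Memorization and in-context learning.** Chan et al. (2022) showed experimentally that Zipfian data affect the competition between the two. Nguyen and Reddy (2024) explained that memorization removes gradient from the in-context circuit, and estimated when that circuit is acquired. Musat et al. (2026) prove a related suppression of the gradient. Boix-Adserà et al. (2023) study generalization to unseen symbols. Our result concerns the rate after acquisition. To our knowledge, the gap and the exponent $(\alpha+1)/\alpha$ have not been obtained before.

**Methods.** The two-part proof follows the ε-regularity and blow-up scheme of partial differential equations. In the scalar linear case the trunk error is the return probability of a trap model (Bouchaud, 1992), and its decay $t^{-\kappa}$ is that of a renewal density with infinite mean (Garsia and Lamperti, 1962).

## B Basic Estimates

Fix a regular set $\mathcal K$. Constants $c,C$ depend on $F$, $\mathcal K$, $\alpha$ and $(\xi_s)$, but not on the trajectory. Subscripts show further dependence. All estimates hold for as long as the trajectory stays in $\mathcal K$.

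**Sums over tasks.** For every $\lambda>0$,
$$\#\{s:p_s>\lambda\}\le C\lambda^{-\kappa},\qquad \sum_{p_s\le\lambda}p_s\le C\lambda^{1-\kappa}. \tag{7}$$
For fixed $B$ and continuous $\varphi$ on $[0,B]\times\Xi$, as $T\to\infty$,
$$T^{1-\kappa}\sum_{p_sT\le B}p_s\,\varphi(p_sT,\xi_s)\to\kappa Z^\kappa\int_0^Bz^{-\kappa}\,\mathbb E\varphi(z,\xi)\,dz. \tag{8}$$
Indeed, the tasks with $p_sT\in(z,z']$ form a block of about $(ZT)^\kappa(z^{-\kappa}-z'^{-\kappa})$ consecutive indices, on which the attributes equidistribute. The tasks with $p_sT\le z$ contribute $O(z^{1-\kappa})$. Since (8) is weak convergence of measures on a compact set, it is uniform over bounded equicontinuous families of $\varphi$.

**Geometry.** Put $d=R(\theta)^{1/2}$. By (b) and compactness, there is $d_0>0$ such that each $\theta\in\Theta$ with $d\le d_0$ has a unique nearest point $\pi\in\mathcal Z$. The vector $x=\theta-\pi$ is normal to $\mathcal Z$ at $\pi$, equals $\nabla_\theta\frac12|x|^2$, and satisfies $|x|\asymp d$. We set $x=0$ when $d>d_0$.

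For $d\le d_0$ we have $F(\pi,0,\xi)=0$ on $\Xi$, and hence
$$F(\theta,0,\xi)=\int_0^1\partial_\theta F(\pi+\tau x,0,\xi)\,x\,d\tau.$$
It follows that the functions $F(\theta,0,\cdot)/d$, for $\theta\in\Theta\setminus\mathcal Z$, are uniformly bounded and equicontinuous on $\Xi$. In particular, $|r_s|\le C(d+|w_s|)$. Define
$$\bar d(t)=\frac1t\int_1^td(\tau)\,d\tau,\qquad \hat d=d+\bar d.$$

**Lemma B.1.** *For $B\ge1$, $\lambda>0$ and $\eta>0$, the following hold.*

1. *If $p_st\le B$, then $|w_s|\le C_B\,p_st\,\bar d$ and $|r_s|\le C_B\hat d$.*
2. *$\sum_{p_s>\lambda}p_s|r_s|^2\le CD/\lambda$ and $\sum_{p_s>\lambda}p_s|r_s|\le C\lambda^{-\kappa/2}D^{1/2}$.*
3. *$L(t)\le t^{-2}L(1)+Ct^{-2}\int_1^t\tau^\kappa\hat d(\tau)^2d\tau$. In particular, $L(t)\le Ct^{\kappa-1}$.*
4. *$d\le C_\eta\,(t^{1-\kappa}L)^{1/2}+\eta\,\bar d$.*

*Proof.* Part 1 is Grönwall's inequality for $|\dot w_s|\le Cp_s(d+|w_s|)$.

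By (a), $D\ge c\sum_sp_s^2|r_s|^2$. Part 2 follows from this, Cauchy–Schwarz and (7).

For part 3, split the loss at $p_s=B/t$ to get $2L\le CtD/B+C_Bt^{\kappa-1}\hat d^2$. Taking $B\ge C$ gives $\frac{d}{dt}(t^2L)=t(2L-tD)\le Ct^\kappa\hat d^2$.

For part 4, assume $d>0$ and let $T=Nt$ with $N$ large. The uniform form of (8) gives
$$\sum_{p_sT\le1}p_s|F(\theta,0,\xi_s)|^2\ge cT^{\kappa-1}d^2.$$
For these tasks, $|F(\theta,0,\xi_s)|\le|r_s|+C\bar d/N$ by part 1. Hence $d^2\le C(Nt)^{1-\kappa}L+C\bar d^2/N^2$. Choose $N$ according to $\eta$. ∎

## C Capture by an In-Context Solution

**Lemma C.1.** *There are $\gamma\in(0,\frac12]$ and $\varepsilon\in(0,d_0]$, independent of the trajectory, with the following property. If $1\le T_0\le T$ and $\hat d\le\varepsilon$ on $[T_0,T]$, then*
$$T^{1+\gamma}L(T)\le C\,T_0^{\gamma+\kappa}\max_{[1,T_0]}d^2.$$

*Proof.* **Step I: weighted integrals.** Put
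$$I=\int_1^Tt^\gamma L\,dt,\qquad \mathcal D=\int_1^Tt^{\gamma+1}D\,dt,\qquad \mathcal X=\int_1^Tt^{\gamma+\kappa-1}\hat d^2\,dt.$$
Integration by parts gives
$$\mathcal D+T^{1+\gamma}L(T)=L(1)+(1+\gamma)I.$$
For $b\le\frac12$, Hardy's inequality gives $\int_1^Tt^b\bar d^2\le16\int_1^Tt^bd^2$. Combining this with Lemma B.1(4) at $\eta=\frac18$ gives $\mathcal X\le CI$, with $C$ independent of $\gamma$.

**Step II: a localized energy.** On $[T_0,T]$ define
$$V=\frac12|x|^2+\frac12\sum_{p_st\le B}|w_s|^2.$$
Lemma B.1(1) and (7) give $V\le C_Bt^\kappa\hat d^2$. The function $V$ has finitely many jumps on this interval, and all are downward. Between jumps,
$$\dot V=-\sum_{p_st\le B}p_s\langle r_s,\partial_\theta F\,x+\partial_wF\,w_s\rangle-\sum_{p_st>B}p_s\langle r_s,\partial_\theta F\,x\rangle.$$
Expanding $0=F(\pi,0,\xi_s)$ around $(\theta,w_s)$ gives
$$\partial_\theta F\,x+\partial_wF\,w_s=r_s+O(|x|^2+|w_s|^2).$$
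By Lemma B.1(1) and (2), the first term of $\dot V$ is therefore at most $-2L+CtD/B+C_Bt^{\kappa-1}\hat d^3$. The second is at most $Cd\,(t/B)^{\kappa/2}D^{1/2}$. Thus
$$\dot V\le-2L+CB^{-\kappa/2}\big(t^{\kappa-1}\hat d^2+tD\big)+C_B\,\varepsilon\,t^{\kappa-1}\hat d^2. \tag{9}$$

**Step III: absorption.** Integrate the derivative of $t^\gamma V$ and use $V(T)\ge0$:
$$2\int_{T_0}^Tt^\gamma L\,dt\le T_0^\gamma V(T_0)+CB^{-\kappa/2}(\mathcal X+\mathcal D)+C_B(\gamma+\varepsilon)\mathcal X.$$
Choose $B$ large, and then $\gamma$ and $\varepsilon$ small. By Step I, the last two terms are then at most $I+L(1)$ in total. Hence
$$I\le2\int_1^{T_0}t^\gamma L\,dt+T_0^\gamma V(T_0)+L(1)\le C\,T_0^{\gamma+\kappa}\max_{[1,T_0]}d^2,$$
where we used Lemma B.1(3) and $L(1)\le Cd(1)^2$. The identity in Step I completes the proof. ∎

**Lemma C.2.** *If the trajectory stays in $\mathcal K$ and $\liminf_{t\to\infty}t^{1-\kappa}L(t)=0$, then $L(t)=O(t^{-1-\gamma})$.*

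*Proof.* Write $\ell=t^{1-\kappa}L$ and $d_{\max}=\max_\Theta d$. By Lemma B.1(4), there is $\varepsilon_1>0$ such that $\ell(t)\le\varepsilon_1$ implies $d(t)\le\varepsilon/3$. With $C$ from Lemma C.1, choose $N\ge2$ so that
$$d_{\max}/N\le\varepsilon/3,\qquad Cd_{\max}^2N^{-\gamma-\kappa}<\varepsilon_1.$$
Choose $T_1$ with $\ell(T_1)<\varepsilon_1N^{-2}$, and put $T_0=NT_1$. Since $L$ is nonincreasing, $\ell<\varepsilon_1$ on $[T_1,NT_0]$.

Suppose that $\ell$ first returns to $\varepsilon_1$ at a time $T>NT_0$. On $[T_0,T]$ we have $d\le\varepsilon/3$ and $\bar d\le d_{\max}/N+\varepsilon/3$, so $\hat d\le\varepsilon$. Lemma C.1 then gives
$$\ell(T)\le Cd_{\max}^2(T_0/T)^{\gamma+\kappa}<\varepsilon_1,$$
a contradiction. So $\hat d\le\varepsilon$ on $[T_0,\infty)$, and Lemma C.1 applies for every $T\ge T_0$. ∎

The length travelled during $[t,2t]$ is at most $(tL(t))^{1/2}$, by Cauchy–Schwarz. In the situation of Lemma C.2, if $L(1)>0$, summing over dyadic intervals gives a constant $C_*$ such that
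$$\delta(t):=\int_t^\infty D^{1/2}\le C_*\,L(1)^{1/2}\,t^{-\gamma/2}. \tag{10}$$
The weights therefore have limits $\theta_\infty$ and $w_s^\infty$, and they are within $\delta(t)$ of them at time $t$. Lemma B.1(4) gives $d\to0$, so $\theta_\infty\in\mathcal Z$ and $d\le C\delta$.

We call a trajectory in $\mathcal K$ *captured* if $L(1)>0$, (10) holds and $\theta_\infty\in\mathcal Z$.

## D The Sharp Rate after Capture

Constants in this appendix may also depend on $C_*$.

### D.1 An almost conserved quantity

For a captured trajectory, define
$$Y(T)=\max_{1\le t\le T}\big(t^{1+\kappa}L(t)\big)^{1/2},\qquad S=\sum_sp_s|r_s|.$$
For $t\le T$ we have
$$\hat d(t)\le CY(T)\,t^{-\kappa},\qquad \int_t^{\min(2t,T)}S\le CY(T). \tag{11}$$
To prove the first bound, let $N=\max_{[1,T]}t^\kappa d$. Then $\bar d\le Nt^{-\kappa}/(1-\kappa)$, and Lemma B.1(4) with $\eta=(1-\kappa)/2$ gives $N\le CY(T)+N/2$. For the second, Lemma B.1(1) and (2) give $S\le Ct^{\kappa/2}D^{1/2}+Ct^{\kappa-1}\hat d$, and we integrate.

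Now put
$$y_s=F(\theta_\infty,w_s,\xi_s),\qquad H_s=(\partial_\theta F^TA^{-1})(\theta_\infty,w_s^\infty,\xi_s),\qquad P=\theta-\theta_\infty-\sum_sH_sy_s.$$
The series converges because $|y_s|\le C|w_s|\le Cp_st$. Also $P(1)=\theta(1)-\theta_\infty$. Differentiating termwise,
$$\dot P=-\sum_sp_s\Big[\partial_\theta F(\theta,w_s,\xi_s)^T-H_s\,\partial_wF(\theta_\infty,w_s,\xi_s)\,\partial_wF(\theta,w_s,\xi_s)^T\Big]r_s.$$
The bracket vanishes at $(\theta_\infty,w_s^\infty)$, so $|\dot P|\le C\delta S$. By (11),
$$|P(T)-P(t)|\le C\sum_{j\ge0:\;2^jt\le T}\delta(2^jt)\,Y\big(\min(2^{j+1}t,T)\big). \tag{12}$$

### D.2 The rescaled trajectory

Let $c_\alpha=Z^\kappa\,\Gamma(1+\kappa)\,\Gamma(1-\kappa)^2$.

**Lemma D.1.** *Take a sequence of captured trajectories with the same $\mathcal K$ and $C_*$, whose limits $\theta_\infty^n$ tend to a point $\theta_\infty$. Take times $T=T_n\to\infty$, write $Y=Y(T)$ for the $n$-th trajectory, and suppose that $P(T)/Y\to\bar P$. Then $c_\alpha Mq=\bar P$ has a unique solution $q$ normal to $\mathcal Z$ at $\theta_\infty$. For each $u\in(0,1)$,*
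$$\frac{T^\kappa x(Tu)}Y\to q\,u^{-\kappa},\qquad \frac{T^{1+\kappa}L(Tu)}{Y^2}\to K_\alpha\,q^TMq\;u^{-1-\kappa}.$$

*Proof.* Put $x_n(u)=T^\kappa x(Tu)/Y$, extended by zero for $u<1/T$, and $\rho_s(u)=T^\kappa r_s(Tu)/Y$. By (11), $|x_n(u)|\le Cu^{-\kappa}$.

Fix $B\ge1$ and $\eta\in(0,1)$. Call a task *slow* if $z:=p_sT\le B$, and *fast* otherwise. Terms $o(1)$ refer to $n\to\infty$ and are uniform over slow tasks and $u\in[\eta,1]$. The matrices $J,U,A$ are evaluated at $(\theta_\infty,0,\xi_s)$.

**Step I: slow tasks are linear.** For a slow task and $t\le T$, Lemma B.1(1), (10) and (11) give
$$|w_s|\le C_B\min\big(zYT^{-\kappa},\,t^{-\gamma/2}\big).$$
Let $\epsilon(t)=t^{-\gamma/2}+|\theta_\infty^n-\theta_\infty|$. Taylor expansion at $(\pi,0)$ gives
$$r_s=Jx+Uw_s+O_B(\epsilon Yt^{-\kappa}),\qquad \partial_wF(\theta,w_s,\xi_s)=U+O_B(\epsilon).$$
These also hold when $d>d_0$, because $\epsilon$ is then bounded below. Hence
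$$\frac d{dt}(Uw_s)=-p_sA(Jx+Uw_s)+O_B(p_s\epsilon Yt^{-\kappa}).$$
Since $\int_1^T\epsilon\,t^{-\kappa}dt=o(T^{1-\kappa})$, Duhamel's formula yields
$$\frac{T^\kappa}Y\,Uw_s(Tu)=-\int_0^uzA\,e^{-zA(u-v)}Jx_n(v)\,dv+z\cdot o(1). \tag{13}$$
The same formula holds for $y_s=Uw_s+O_B(\epsilon|w_s|)$. Moreover, $\rho_s(u)$ equals $Jx_n(u)$ plus the right side of (13), up to $o(1)$.

**Step II: compactness.** The integral in (13) is Lipschitz on $[\eta,1]$, uniformly in $n$ and in the slow task. So
$$\big|J\big(x_n(u)-x_n(u')\big)\big|\le|\rho_s(u)|+|\rho_s(u')|+C_{B,\eta}|u-u'|+o(1).$$
Square this and sum over slow tasks with weights $T^{1-\kappa}p_s$. We use three facts:

- The definition of $Y$ gives $T^{1-\kappa}\sum_sp_s|\rho_s(u)|^2\le2u^{-1-\kappa}$.
- By (8), the weighted sum of $J^TJ$ tends to $cB^{1-\kappa}\,\mathbb E[J^TJ]$, which is positive definite on the normal space.
- Since $\pi(\theta(Tu))\to\theta_\infty$, the vector $x_n(u)$ is within $o(1)$ of that normal space.

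They give
$$|x_n(u)-x_n(u')|\le C_\eta B^{(\kappa-1)/2}+C_{B,\eta}|u-u'|+o(1).$$
As $B$ is arbitrary, the $x_n$ are asymptotically equicontinuous. By Arzelà–Ascoli, every subsequence has a further subsequence that converges locally uniformly on $(0,1]$. Its limit $\bar x$ is continuous and takes values in the normal space. The bound $Cu^{-\kappa}$ also gives convergence in $L^1(0,1)$.

**Step III: the limit equation.** Fix $u$. We first bound the contribution of fast tasks to $P(Tu)$. Since $F(\theta_\infty^n,0,\xi_s)=0$, the bound on the mixed second derivative of $F$ gives
$$|y_s-r_s|\le C(d+\delta|w_s|).$$
By (11), $\sum_s|w_s|\le C\int_1^TS\le CY(1+\log T)$. By Cauchy–Schwarz and (7),
$$\sum_{\rm fast}|r_s|\le(2L)^{1/2}\Big(\sum_{\rm fast}p_s^{-1}\Big)^{1/2}\le C_uYB^{-(1+\kappa)/2}.$$
There are at most $C(T/B)^\kappa$ fast tasks. Altogether,
$$\sum_{\rm fast}|y_s|\le C_uY\big(B^{-\kappa}+o(1)\big).$$

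Next, (10) gives $\theta(Tu)-\theta_\infty^n=o(Y)$, and (12) gives $P(Tu)=P(T)+o(Y)$. For slow tasks, $|w_s^\infty|\le|w_s(T)|+\delta(T)=o(1)$, so $H_s=J^TA^{-1}+o(1)$.

Insert (13) into the definition of $P$. The errors sum to $o(Y)$ because $\sum_{\rm slow}z\le C_BT^\kappa$. By (8),
$$\bar P=\kappa Z^\kappa\int_0^u\!\!\int_0^Bz^{-\kappa}\,\mathbb E\big[J^Te^{-zA(u-v)}J\big]\,\bar x(v)\,dz\,dv+O_u(B^{-\kappa}).$$
Let $B\to\infty$. The inner integral is dominated by $C(u-v)^{\kappa-1}v^{-\kappa}$, and we obtain the Abel equation
$$\kappa Z^\kappa\,\Gamma(1-\kappa)\,M\int_0^u(u-v)^{\kappa-1}\bar x(v)\,dv=\bar P. \tag{14}$$
Convolve (14) with $u^{-\kappa}$ and differentiate. Since $\int_0^u(u-v)^{\kappa-1}v^{-\kappa}dv=\Gamma(\kappa)\Gamma(1-\kappa)$, the result is $c_\alpha M\bar x(u)=\bar Pu^{-\kappa}$.

The matrix $M$ is injective on the normal space, so $\bar x(u)=qu^{-\kappa}$ with $c_\alpha Mq=\bar P$. This limit is unique, so the whole sequence converges.

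**Step IV: the loss.** By Step I, slow tasks satisfy $\rho_s(u)=u^{-\kappa}g(zuA)Jq+o(1)$. By (8), their contribution to $T^{1+\kappa}L(Tu)/Y^2$ converges uniformly on $[\eta,1]$ to
$$\frac{\kappa Z^\kappa}2\,u^{-2\kappa}\int_0^Bz^{-\kappa}\,\mathbb E|g(zuA)Jq|^2dz.$$
Diagonalizing $A$ and rescaling $z$ shows that this increases to $K_\alpha q^TMq\,u^{-1-\kappa}$ as $B\to\infty$.

By Lemma B.1(2), the contribution of fast tasks has integral over $[\eta,1]$ at most $CB^{-1}T^{1+\kappa}L(\eta T)/Y^2\le C_\eta/B$. The rescaled loss therefore converges in $L^1[\eta,1]$. It is monotone and its limit is continuous, so it converges at every interior point. ∎

### D.3 Proof of Theorem 3.1

Suppose first that $\liminf t^{1-\kappa}L>0$. Then $L$ never vanishes, so $L\ge ct^{\kappa-1}$ for all $t\ge1$. Lemma B.1(3) gives the matching upper bound. If $R$ tended to zero, so would $\hat d$, and the same lemma would give $L=o(t^{\kappa-1})$. Hence (I) holds.

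Suppose now that the liminf is zero. If $L(1)=0$, then $\theta(1)\in\mathcal Z$ because the $\xi_s$ are dense in $\Xi$, and (II) holds with $q=0$. Otherwise the trajectory is captured, by Appendix C.

We claim that $Y$ is bounded. If not, there are *record times* $T_n\to\infty$, meaning $T_n^{1+\kappa}L(T_n)=Y(T_n)^2$, with $Y(T_n)\to\infty$. Since $\sum_j\delta(2^j)<\infty$, (12) and dominated convergence give $P(T_n)/Y(T_n)\to0$. Lemma D.1 with $\bar P=0$ then gives
$$1\le T_n^{1+\kappa}L(T_n/2)/Y(T_n)^2\to0,$$
a contradiction.

So $Y$ has a finite positive limit, and $P$ converges by (12). Given any $t_n\to\infty$, apply Lemma D.1 with $T_n=2t_n$ and $u=\frac12$. It shows that $t^\kappa x(t)\to q$, where
$$c_\alpha Mq=P(\infty), \tag{15}$$
and it gives the first limit in (4). The second follows from $R=\frac12\mathbb E|Jx|^2+o(|x|^2)$. ∎

## E Sharpness and Complements

### E.1 Proof of Theorem 3.2

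Let $\mathcal K$ be the product of a small closed ball around $\theta_*$, a small closed ball around $w=0$, and $\Xi$. This set is regular.

While the trajectory stays in $\mathcal K$ and $\hat d\le\varepsilon$, Lemma C.1 with $T_0=1$ gives $L(t)\le Cd(1)^2t^{-1-\gamma}$. The length travelled is then at most $Cd(1)$. Since $d$ is Lipschitz in $\theta$, also $\hat d\le Cd(1)$. By continuity, neither condition ever fails if $\theta(1)$ is close enough to $\theta_*$.

Lemma B.1(4) at $t=1$, together with $L(1)\le Cd(1)^2$, gives $d(1)\asymp L(1)^{1/2}=Y(1)$. All nearby trajectories starting outside $\mathcal Z$ are therefore captured with one constant $C_*$. By (10) and (12),
$$cY(1)\le\operatorname{dist}(\theta(1),\mathcal Z)\le|P(1)|\le CY(1),\qquad |P(T)-P(1)|\le CY(1)Y(T). \tag{16}$$

Suppose that $q=0$ along a sequence of starting points outside $\mathcal Z$ that tends to $\theta_*$. Along it, $Y(1)\to0$ and $\theta_\infty^n\to\theta_*$.

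If $Y(\infty)/Y(1)$ were unbounded, a subsequence would have record times $T_n$ with $Y(T_n)/Y(1)\to\infty$. These times tend to infinity because $Y(T)^2\le T^{1+\kappa}Y(1)^2$. By (16), $P(T_n)/Y(T_n)\to0$, and Lemma D.1 gives the same contradiction as in Appendix D.3.

Hence $Y(\infty)\le CY(1)$ along the sequence. Now (16) gives $|P(\infty)|\ge cY(1)-CY(1)^2>0$ for large $n$. By (15), this contradicts $q=0$. ∎

### E.2 Proof of Proposition 3.3

In the variable $z=p_st$, the weight $w_s$ solves the equation of $\bar w_{\xi_s}$ with $\theta(z/p_s)$ in place of $\theta_\infty$, starting at $z=p_s$. Grönwall's inequality gives
$$w_s(Tu)-\bar w_{\xi_s}(p_sTu)\to0\qquad(T\to\infty),$$
uniformly for $p_sT\le B$ and $u\in[\frac12,2]$. In particular $(\theta_\infty,\bar w_\xi(z),\xi)\in\mathcal K$ for all $z$ and $\xi$. By (a), the integrands in (5) decay exponentially.

Equation (8) gives the limiting contribution of the tasks with $p_sT\le B$, both to $T^{1-\kappa}L(Tu)$ and to $T^{1-\kappa}\dot\theta(Tu)$. By Lemma B.1(2) and (3), the other tasks contribute at most $C/B$ and $CB^{-\kappa/2}$, respectively, in $L^1[\frac12,2]$.

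Let $B\to\infty$. Then $T^{1-\kappa}L(Tu)$ converges in $L^1$ to $u^{\kappa-1}$ times the constant in (5). Monotonicity gives convergence at $u=1$.

Likewise, $T^{-\kappa}(\theta(2T)-\theta(T))$ tends to a nonzero multiple of the second integral in (5). Since $\theta$ is bounded, that integral vanishes. ∎

### E.3 Proof of Proposition 3.4

The modes decouple, so consider one with $\lambda_k=\lambda$ and $y_k=1$. The vector $(\sqrt{p_s}\,r_s)_s$ starts at $-\sqrt p$ and decays under the operator $\operatorname{diag}(p)+\lambda\sqrt p\sqrt p^{\,T}$. If $m$ is the spectral measure of $\sqrt p$ for this operator, then
$$2L=\int e^{-2(t-1)u}\,dm(u).$$
Let $N(z)=\sum_sp_s/(p_s+z)$. The Sherman–Morrison formula gives $\int(u+z)^{-1}dm=N/(1+\lambda N)$. For $0<z\le1$ we have $N\asymp z^{-\kappa}$ and $-N'\asymp z^{-1-\kappa}$. Differentiating,
$$\phi(z):=\int\frac{z^2\,dm(u)}{(u+z)^2}=\frac{-z^2N'}{(1+\lambda N)^2}\asymp\frac{z^{1-\kappa}}{(1+\lambda z^{-\kappa})^2},$$
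uniformly in $\lambda$. For $t\ge2$ we have $e^{-2(t-1)u}\le C(1+tu)^{-2}$, so $L\le C\phi(1/t)$.

For the lower bound, let $0<\eta<1$. Then
$$c\,\eta^{1+\kappa}\phi(1/t)\le\phi(\eta/t)\le m([0,1/t])+4\eta^2\phi(1/t).$$
Since $1+\kappa<2$, a small fixed $\eta$ gives $m([0,1/t])\ge c\,\phi(1/t)$. Hence $L\asymp\phi(1/t)$, and summing over modes proves the first claim. The second follows by splitting the sum at $k=t^{\kappa/\tau}$. ∎

## F Neural Scaling Laws of Self-Attention

### F.1 Proof of Theorem 4.1

We begin with the shared readout. The trunk is $v_y$, and the private weights of task $s$ are $v_s$, $W_{ss}$ and $W_{ys}$. No other weight receives a gradient.

Put $v_*=1/h(\omega)$ and $\nu_s=v_y+v_s/\Lambda_s$. With $h$ and $h'$ evaluated at $a_s$, we have $r_s=\Lambda_s(\nu_sh-1)$ and
$$\dot v_y=-\sum_sp_s\Lambda_sh\,r_s,\qquad \dot v_s=-p_sh\,r_s,\qquad \dot a_s=-p_s(1+\Lambda_s^2)\Lambda_s\nu_sh'\,r_s.$$

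**Step I: a Lyapunov function.** Let
$$\Psi(a)=\int_\omega^a\frac{h\,(v_*h-1)}{h'}.$$
For both choices of $h$, this function is nonnegative on $(0,\infty)$ and tends to infinity with $a$. Define
$$V=\frac12(v_y-v_*)^2+\sum_s\Big(\frac12v_s^2+\frac{\Psi(a_s)}{1+\Lambda_s^2}\Big).$$
Substituting the equations of motion gives
$$\dot V=-\sum_sp_sr_s\Lambda_sh\,\big[\nu_s-v_*+\nu_s(v_*h-1)\big]=-v_*\sum_sp_s\,h(a_s)\,r_s^2.$$

While $\inf_sa_s>0$, it follows that $(v_y-v_*)^2+\sum_sv_s^2\le(v_0-v_*)^2$. By Cauchy–Schwarz and the hypothesis,
$$|\nu_s-v_*|\le|v_0-v_*|\sqrt{1+\lambda^{-2}}<v_*.$$
So $0<\nu_s<2v_*$, and $\dot a_s>0$ whenever $0<h(a_s)\le h(\omega)/2$. By continuity, $h(a_s)\ge h(\omega)/2$ for all $s$ and all times.

The bound on $\Psi(a_s)$ keeps the $a_s$ uniformly bounded. The flow preserves $W_{ys}=\Lambda_s(W_{ss}-\omega)$, so all weights are bounded. Condition (a) holds because $A\ge h(a_s)^2$. Condition (b) holds because
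$$R=\tfrac12\,\mathbb E[\Lambda^2]\,(v_yh(\omega)-1)^2.$$
Finally, $\dot V\le-L$, so $\int_1^\infty L<\infty$. This excludes case (I) of Theorem 3.1, and therefore case (II) holds.

**Step II: the constant is nonzero.** Put $b=v_*-v_y$ and $b_s=v_*+v_s/\Lambda_s-1/h(a_s)$. Then $r_s=\Lambda_sh\,(b_s-b)$, and
$$\dot b=\sum_sp_s\Lambda_s^2h^2(b_s-b),\qquad \dot b_s=p_sc_s(b-b_s),\qquad c_s=h^2+\Lambda_s^2(1+\Lambda_s^2)\frac{\nu_sh'^2}h\asymp1.$$
Initially $b_s=0$ and $b\ne0$. Regard the coefficients as given functions of time. The system is then linear, so we may change all signs and assume $b(1)>0$.

Up to a first zero of $b$, all $b_s$ are nonnegative, and hence $\dot b\ge-Cb$. So $b$ has no zero, and $b>0$ and $b_s\ge0$ at all times.

Let $m_s=\Lambda_s^2h^2/c_s\asymp1$ and $Q=b+\sum_sm_sb_s$. The terms containing $\dot b$ and $\dot b_s$ cancel in $\dot Q$. Each $m_s$ is a smooth function of the weights, so $|\dot m_s|\le CD^{1/2}$ and
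$$\dot Q=\sum_s\dot m_sb_s\ge-CD^{1/2}Q.$$
The trajectory has finite length, so $\inf_tQ>0$.

On the other hand, (7) gives $\sum_sp_se^{-cp_s\tau}\le C\tau^{\kappa-1}$. Solving the equation for $b_s$ therefore gives
$$Q(t)\le b(t)+C\int_1^t(t-\tau)^{\kappa-1}b(\tau)\,d\tau.$$
If $q=0$, then $b=o(t^{-\kappa})$ by (4), and the right side tends to zero. Hence $q\ne0$, which proves the second row of Table 1.

**Step III: the task-specific readout.** Here there is no trunk, and $R=\frac12\mathbb E[\Lambda^2](v_0h(\omega)-1)^2$ is a positive constant. Apply Step I to each task separately, with its own copy of $v_y$. This gives uniform bounds on the weights and condition (a), and (b) is vacuous. Case (I) therefore holds, and Proposition 3.3 shows that $t^{1-\kappa}L$ converges to a positive constant. ∎

### F.2 Proof of Corollary 4.2

Near the given trunk, $F(\theta,0,\xi)$ is a nonvanishing smooth multiple of $\xi^TG(\theta)\xi$, where
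$$G=\tfrac12\big(W_K^TW_Q+W_Q^TW_K\big)-\operatorname{artanh}(1/v)\,I.$$
Since $W_K$ is invertible, $G$ is a submersion onto the symmetric matrices. A symmetric matrix whose quadratic form vanishes on the sphere is zero. Hence, locally, $\mathcal Z=\{G=0\}$, and $\ker\nabla^2R$ is the kernel of the derivative of $G$. This is condition (b).

At the given trunk, $\partial_wF=2\Lambda v\omega\,\operatorname{sech}^2(\omega)\,\xi^T\ne0$, so $A>0$ on the sphere. The attributes equidistribute almost surely, and Theorem 3.2 applies. ∎
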